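# Optimal error bounds for differentially-private random decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojarski, Choromanska, Choromanski and LeCun bounded the error of an $\eta$-differentially-private forest of $k$ random decision trees of height $h$. Their bound is expressed through the fraction $\mu$ of points that the infinite forest classifies with margin $\delta$, and it deteriorates when $k$ is large. We give an efficient private forest whose cost of privacy does not depend on $k$. On $n$ points, for $\eta\le1$, its expected empirical and generalization errors are at most
$$1-\mu+6e^{-k\delta^2/64}+O\big(2^h/(\eta n\delta^2)\big).$$
We prove that the last term of the generalization bound is optimal up to a constant factor among all private learners. The forest estimates the infinite forest with mean squared error $O(1/k+2^h/(\eta n))$, whereas dividing the privacy budget equally among the trees is quadratically worse at every $k$. We also find the exact worst-case error of threshold averaging as a function of the average tree error $\epsilon$. It is less than $2.523\,\epsilon$, against the earlier bound $4\epsilon(1-\epsilon)$.

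## 1 Introduction

The splits of a random decision tree are drawn without looking at the data, which serve only to label the leaves. This makes such trees convenient for private learning. Bojarski et al. [1] gave the first error bounds for private forests of this kind. They call the expected fraction of a point's leaf that shares its label the *weight* of the point. Their main theorem compares the error of the forest with $1-\mu$, where $\mu$ is the fraction of points of weight at least $\frac12+\delta$. Each of their $k$ trees receives privacy budget $\eta/k$, so a small forest suffers from the randomness of its trees and a large one from noise.

We remove this trade-off and determine how many points are needed to reach error $1-\mu+\alpha$. The first two rows of the table are explained in Section 2.

| | Number of points | Training time |
|---|---|---|
| Bojarski et al. [1] | $\tilde O\big(\frac{4^h}{\alpha^2\delta^4}+\frac{2^h}{\alpha\delta^4\eta}\big)$ | polynomial |
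| Bassily et al. [7], applied to forests | $\tilde O\big(\frac{2^h}{\alpha^2\delta^2}+\frac{2^h}{\alpha\delta^2\eta}\big)$ | exponential in $2^h/\delta^2$ |
| This paper, upper and lower bound | $\Theta\big(\frac{2^h}{\alpha\delta^2\eta}\big)$ | $\tilde O(k2^h+nkh)$ |

The algorithm has two ingredients. First, the forest is arranged in layers of $1,2,4,\dots$ trees. A leaf with $s$ points casts an informative vote only if its layer has about $\min(\eta s,k)$ trees. Such leaves add variance of order $1/(\eta s)$ to the unavoidable $1/k$, and the sum of $1/s$ over all points is at most the number of leaves.

Second, each point receives a mass, chosen so that no point overspends its privacy budget. The masses depend on one another through the sizes of the leaves. We define them by a fixed-point equation and prove that its solution is stable when a point is added.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm, Section 5 the results, and Section 6 the conclusions. The supplementary material contains the remaining proofs.

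## 2 Prior work

Completely random trees were studied by Fan et al. [2] and made private by Jagannathan et al. [3]. The closest work to ours is [1]. Theorem 5.6 of [1] has no additive error term. Its proof discards leaves with fewer than $n/(K2^h)$ points and takes this to lower every weight by at most $1/K$. That holds on average over the points, but not for each point. Markov's inequality repairs the step at an additive cost $O(1/(K\delta))$. Substituting $K\asymp1/(\alpha\delta)$ into the failure probability stated there gives the first row of the table. Our lower bound shows that an additive term is necessary.

Later private forests train their trees on disjoint parts of the data [4], or prune deep trees under approximate differential privacy [5]. Lebeda and Wu [6] solve the related problem of finding the heavy nodes of one tree under pure privacy. Private sketches built from random partitions [9, 10] estimate kernel sums, which involve no division by the size of a cell.

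The strongest earlier guarantee we know for our benchmark follows from the margin bound of Bassily, Mohri and Suresh [7, Theorem 3.1]. The infinite forest is a linear function, of norm at most $2^{h/2}$, of a unit vector of leaf indicators. Their purely private learner therefore has error
$$1-\mu+\tilde O\Big(\sqrt{(1-\mu)2^h/(n\delta^2)}+2^h/(\eta n\delta^2)\Big).$$
It competes with all such linear functions, but takes exponential time. For the forest benchmark we remove the square-root term, the logarithms and the exponential time. Lower bounds for general large-margin halfspaces [8] do not imply ours, since here one prescribed classifier must have the margin.

For majority voting, the factor two between the error of an ensemble and the average error of its members is tight in general [11]. Better bounds use more information, such as pairwise disagreement [12]. Our bound for threshold averaging uses only the average error.

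Several of our tools have precedents:

- Scaling down records of high sensitivity appears in [13], and stable data-dependent weights in [14].
- Our fixed-point iteration is modelled on the one for Lewis weights [15].
- The layers resemble multilevel Monte Carlo [16]. PrivTree [17] exploits the small privacy cost of decisions about large counts.
- We use the known facts that privacy implies generalization [18], that it limits mutual information [19], and that noise contracts information [20].

## 3 Preliminaries

### 3.1 Differential privacy

**Definition 3.1** (See [21].) An algorithm $\mathcal K$ is *$\eta$-differentially-private* if $\mathbb P(\mathcal K(\mathcal D)\in S)\le e^\eta\,\mathbb P(\mathcal K(\mathcal D')\in S)$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ by adding or removing one point.

If the datasets differ by $t$ points, the factor is $e^{t\eta}$. Privacy parameters add under composition.

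### 3.2 The model

A data point is a pair $d=(x,y)$ with $y\in\{-1,1\}$. A random tree $T$ is a random partition of the attribute space into at most $L=2^h$ leaves, drawn independently of the data. We write $T(x)$ for the leaf containing $x$.

Our upper bounds hold for every law of $T$. Theorems 5.10 and 5.11 hold in the *uniform model* of [1]: there are $m$ binary attributes, and each inner node of a complete tree of height $h$ tests an independent, uniformly chosen attribute.

Let $Q$ be a distribution of data points. We identify a dataset with its empirical distribution. Put $\theta_Q(l)=\mathbb E_Q[y\mid x\in l]$, with value $0$ on null leaves. The *average tree error* $\epsilon$ is defined by
$$1-2\epsilon=\mathbb E_T\mathbb E_Q|\theta_Q(T(x))|.$$
For a *voting rule* $\phi:[-1,1]\to[-1,1]$, set
$$f_Q(x)=\mathbb E_T\,\phi\big(\theta_Q(T(x))\big),\qquad \mu_Q(\delta)=Q\big(yf_Q(x)\ge2\delta\big).$$
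Thus $f_Q$ is the score of the infinite forest. Threshold averaging is the rule $\phi(t)=t$. For this rule $w_d=(1+yf_Q(x))/2$ is the weight of $d$, and $\mu_Q(\delta)=Q(w_d\ge\frac12+\delta)$. Majority voting is the rule $\phi=\operatorname{sign}$.

Write $[t]$ for $t$ clipped to $[-1,1]$. For a score $f$, define
$$\operatorname{err}_Q(f)=Q(yf(x)\le0),\qquad \operatorname{mse}_Q(f)=\mathbb E_Q\big([f(x)]-f_Q(x)\big)^2.$$
In the *empirical case*, the training set $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ is fixed and $Q=\mathcal D$. In the *generalization case*, $\mathcal D$ consists of $n$ independent draws from a distribution $P$, and $Q=P$. The letters $c$ and $C$ denote positive absolute constants.

## 4 Algorithm

Let $0<\eta\le1$, let $\phi$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and put $b=\eta/(300\Lambda)$. The forest has layers $j=0,\dots,J$. Layer $j$ has $2^j$ trees, so $k=2^{J+1}-1$. Leaves of different trees are regarded as distinct, and $j(l)$ is the layer of leaf $l$.

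Given *masses* $a\in[0,\infty)^n$, define
$$u_l=2^{-j(l)}\sum_{x_i\in l}a_i,\qquad \theta_l=\frac{\sum_{x_i\in l}a_iy_i}{\sum_{x_i\in l}a_i}\quad(0/0=0).$$
Let $\psi(u)=\min(u,1/u)^{2/3}$, with $\psi(0)=0$. The *price* of point $i$ and the update map are
$$c_i(a)=1+\sum_{l\ni x_i}2^{-j(l)}\psi(u_l),\qquad \Phi(a)_i=b\min\{1,\,8/c_i(a)\}.$$
Let $R(u)=\min\{1,(u-1)_+\}$. For a leaf below the last layer, put
$$g_l=\big(R(u_l)-R(u_l/2)\big)\phi(\theta_l),\qquad p_l=\min\{1,16/u_l^2\}.$$
For a leaf in layer $J$, put $g_l=R(u_l)\phi(\theta_l)$ and $p_l=1$.

> **Algorithm 1: layered private forest**
>
> **Random forest construction.** Draw the $k$ trees independently.
>
> **Training.** Start from $\mathbf b=(b,\dots,b)$ and apply $\Phi$ a total of $\lceil3\ln(2n(J+1)^2)\rceil$ times, skipping this step if $n=0$. With the resulting masses, draw independent votes $V_l\in\{-1,0,1\}$ with
> $$\mathbb P(V_l=\pm1)=\frac{p_l}4\Big(1\pm\frac{g_l}2\Big),\qquad \mathbb P(V_l=0)=1-\frac{p_l}2.$$
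> Publish the trees and the votes of all leaves.
>
> **Testing.** The score of $x$ is $\hat f(x)=4\sum_{l\ni x}2^{-j(l)}V_l$.

Training takes $O(k2^h+nk(h+\log(nk)))$ operations on real numbers. Since $p_l=1$ whenever $g_l\ne0$, we have, given the trees and the data,
$$\mathbb EV_l=g_l/4,\qquad \mathbb EV_l^2=p_l/2.\tag{1}$$

## 5 Theoretical results

Our first result concerns the benchmark itself. Put $\kappa=\sqrt2-1$. For $\epsilon\in[0,\frac12]$, let $r\in[0,1]$ solve
$$\kappa r(1+\sqrt2\,r)=1-2\epsilon,\qquad\text{and set}\qquad F(\epsilon)=1-r^2.$$

**Theorem 5.1.** *For every $Q$, every law of $T$ and $0\le\delta<\frac1{12}$,*
$$Q\big(w_d\le\tfrac12+\delta\big)\le\frac{F(\epsilon)}{1-12\delta}.$$
*For $0<\epsilon<\frac12$ we have $F(\epsilon)<4\epsilon(1-\epsilon)$ and $F(\epsilon)\le\frac{12+4\sqrt2}7\,\epsilon$. For each such $\epsilon$, some $Q$ and some random partition into four leaves give equality at $\delta=0$.*

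The corresponding bound in [1, Theorem 5.4] tends to $4\epsilon(1-\epsilon)$ as $\delta\to0$.

### 5.1 Non-differentially-private setting

The next bound is a routine consequence of the variance calculation for partitioning estimates [22]. We record it for comparison with the private case.

**Proposition 5.2.** *Let $\phi(t)=t$, and let $\tilde f(x)$ be the average of $\theta_{\mathcal D}(T(x))$ over $k$ independent trees. In both cases, for $0<\delta<\frac12$,*
$$\mathbb E\operatorname{err}_Q(\tilde f)\le1-\mu_Q(\delta)+e^{-k\delta^2/2}+\frac{4\cdot2^h}{n\delta^2}.$$

### 5.2 Differentially-private setting

We first establish privacy. Fix the trees. For mass vectors $a,a'$, mark the quantities computed from $a'$ with primes, and put
$$U_l=\max(u_l,u_l'),\qquad \Delta_l=2^{-j(l)}\sum_{x_i\in l}|a_i-a_i'|,$$
$$\Gamma(a,a')=\|a-a'\|_1+\frac13\sum_l\psi(U_l)\Delta_l.$$
Within each layer, the $\Delta_l$ sum to $\|a-a'\|_1$. The following three lemmas are proved in Section 7.1.

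**Lemma 5.3.** *For all $a,a'\in[0,\infty)^n$,*
$$\Gamma(a,a')\le\sum_i\operatorname{sign}(a_i'-a_i)\,\big(a_i'c_i(a')-a_ic_i(a)\big).$$

**Lemma 5.4.** *For each leaf $l$ and each $v\in\{-1,0,1\}$,*
$$\Big|\ln\frac{\mathbb P(V_l=v)}{\mathbb P(V_l'=v)}\Big|\le12\Lambda\,\psi(U_l)\Delta_l.$$
*Let $\mathrm{TV}_l$ be the total variation distance between the two votes. Then $\min(u_l,u_l')\,\mathrm{TV}_l$ is at most $7\Lambda\psi(U_l)\Delta_l$ if $j(l)<J$, and at most $\Lambda\Delta_l$ if $j(l)=J$.*

**Lemma 5.5.** *The map $\Phi$ has a unique positive fixed point $a^*$. It satisfies $a_i^*\le b$ and $a_i^*c_i(a^*)\le8b$, with equality in the latter whenever $a_i^*<b$. The masses $a$ used by Algorithm 1 satisfy $\|a-a^*\|_1\le b/(2J+2)$.*

**Theorem 5.6.** *Algorithm 1 is $\eta$-differentially-private.*

*Proof.* Fix the trees, and let $\mathcal D'$ be $\mathcal D$ with one point added. Let $a,a'$ be the exact fixed points for the two datasets, with $a$ extended by mass $0$ at the new point.

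Consider an old point $i$. If $a_i<a_i'$, then $a_i<b$, so $a_ic_i(a)=8b\ge a_i'c_i(a')$. The case $a_i>a_i'$ is symmetric. Hence every old point contributes at most $0$ to the sum in Lemma 5.3. The new point contributes at most $8b$. Therefore $\sum_l\psi(U_l)\Delta_l\le24b$.

Since $\psi\le1$, the same sum between either fixed point and its computed approximation is at most $b/2$. Apply Lemma 5.4 to these three pairs of mass vectors. The votes are independent, so the log-probability of any vector of votes changes by at most $12\Lambda(24b+b)=\eta$. ∎

Our main result is the following.

**Theorem 5.7.** *In both the empirical and the generalization case, the score of Algorithm 1 satisfies*
$$\mathbb E\operatorname{mse}_Q(\hat f)\le C\Big(\frac1k+\frac{\Lambda^22^h}{\eta n}\Big).\tag{2}$$
*For every $0<\delta<\frac12$ it also satisfies*
$$\mathbb E\,Q\big(|\hat f-f_Q|\ge2\delta\big)\le\mathcal E:=6e^{-k\delta^2/64}+\frac{C\Lambda^22^h}{\eta n\delta^2}.\tag{3}$$
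*In particular, $\mathbb E\operatorname{err}_Q(\hat f)\le1-\mu_Q(\delta)+\mathcal E$.*

Up to constants, the bound for threshold averaging is Proposition 5.2 with $\eta n$ in place of $n$. The algorithm does not use $\delta$, and more trees never weaken the bound. For excess error $\alpha$, it suffices to take $k=O(\delta^{-2}\log(2/\alpha))$, whatever the size of the dataset.

For the three schemes of [1] we obtain the following.

**Corollary 5.8.** *The following hold in both cases.*

1. *(Threshold averaging.) For $\phi(t)=t$, $\Lambda=1$ and $0<\delta<\frac1{12}$, the expected error is at most $F(\epsilon)/(1-12\delta)+\mathcal E$.*
2. *(Majority voting with lead $\tau$.) Let $0<\tau<1$, $\phi(t)=[t/\tau]$ and $\Lambda=1/\tau$. Put $\sigma_\tau(d)=\mathbb P_T(y\theta_Q(T(x))\ge\tau)$. For $0<\delta<\frac12$, the expected error is at most*
$$\min\Big\{Q\big(\sigma_\tau(d)<\tfrac12+\delta\big),\ \frac{2\epsilon}{(1-\tau)(1-2\delta)}\Big\}+\mathcal E.$$
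3. *(Probabilistic averaging.) Let $\phi(t)=t$, and predict $+1$ with probability $(1+[\hat f(x)])/2$. The expected error is at most $2\epsilon(1-\epsilon)+C\sqrt{1/k+2^h/(\eta n)}$.*

The lead in part 2 cannot simply be dropped. Suppose there is only one attribute vector and $\mathbb Ey=\pm1/(4\sqrt n)$. For $\phi=\operatorname{sign}$, the benchmark $1-\mu$ is then the Bayes error. By the standard two-point testing bound, every learner exceeds it by $\Omega(n^{-1/2})$ for one of the two signs.

**Corollary 5.9.** *Let $M$ be odd. In either case, there is an $\eta$-differentially-private median of $M$ layered forests whose error, with probability at least $1-2e^{-M}$, is at most*
$$1-\mu_Q(\delta)+C\Big(e^{-k\delta^2/64}+\frac{M\Lambda^22^h}{\eta n\delta^2}\Big).$$

Our lower bound applies to every private learner, whether or not it outputs a forest.

**Theorem 5.10.** *Let $h\ge2$, $0<\delta\le\frac1{50}$, $\eta>0$ and $n\ge1$. Let $\phi$ be odd and nondecreasing, with $\phi(t)\ge t$ on $[0,1]$. Consider the uniform model, where $m\ge h^2\delta^{-2}\ln(128(1+\eta n))$ is a multiple of $h$. For every $\eta$-differentially-private learner there is a distribution $P$ on which its output $f$ satisfies*
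$$\mathbb E\operatorname{err}_P(f)\ge1-\mu_P(\delta)+c\min\Big\{1,\frac{2^h}{\eta n\delta^2}\Big\}.$$

Take threshold averaging, with $h\ge2$, $\delta\le\frac1{50}$, $\eta\le1$ and $\alpha$ below an absolute constant. By Theorems 5.7 and 5.10, the number of points needed for expected excess error $\alpha$, uniformly over $m$ and $P$, is $\Theta(2^h/(\alpha\delta^2\eta))$.

Finally, a sharper analysis of the earlier algorithm could not give (2). An *equal-split forest* draws $k$ independent trees and averages their leaf values. The values lie in $[-1,1]$ and come from independent runs of one $(\eta/k)$-private mechanism, which sees a single tree and the dataset. The averaging algorithms of [1] have this form.

**Theorem 5.11.** *Let $\phi(t)=t$ and $h\ge2$. Consider the uniform model with $m$ a multiple of $h2^h$. For every $k$ and every equal-split forest $f$, some $P$ satisfies*
$$\mathbb E\operatorname{mse}_P(f)\ge c\min\big\{1,\sqrt{2^h/(\eta n)}\big\}.$$

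## 6 Conclusions

The cost of privacy for random decision trees need not grow with the size of the forest. For threshold averaging we have determined this cost up to a constant factor, together with the exact worst-case dependence of the error on the average tree error.

Our constants are large, and we have not run experiments. Two questions remain open: the optimal dependence on the lead $\tau$ in majority voting, and whether $F(\epsilon)$ can be approached within the uniform model.

# Supplementary Material

## 7 Empirical and generalization errors

### 7.1 Preliminaries

We use the bounded differences inequality, which includes Hoeffding's. If a function of independent variables changes by at most $\zeta_j$ when the $j$-th variable changes, then each one-sided deviation of at least $t$ from its mean has probability at most $\exp(-2t^2/\sum_j\zeta_j^2)$.

*Proof of Theorem 5.1.* Put
$$\beta=\kappa^2(1+2\sqrt2r),\quad t_1=\kappa(1+\sqrt2r),\quad t_2=\kappa r,\quad \ell(t)=\beta+t_2^2-2t_2t.$$
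We have $t_1^2-2t_2^2=\beta$ and $t_1-2t_2=(1-\beta)/2$. Hence, in a leaf with $|\theta_Q(l)|=t$,
$$\begin{aligned}\mathbb E_Q\big[(\beta-y\theta_Q(l))_+\mid x\in l\big]&=\max\big\{\tfrac12(1-t)(\beta+t),\ \beta-t^2\big\}\\&=\ell(t)-\min\big\{\tfrac12(t-t_1)^2,\ (t-t_2)^2\big\}\le\ell(t).\end{aligned}$$
Let $B=\{yf_Q(x)\le2\delta\}$. Since $\ell$ is affine, averaging over leaves and trees gives
$$(\beta-2\delta)\,Q(B)\le\mathbb E_Q\big[\mathbf 1_B\,(\beta-yf_Q(x))\big]\le\ell(1-2\epsilon)=\beta(1-r^2).$$
The first claim follows because $\beta\ge\kappa^2>\frac16$.

For $0<r<1$ we have $\kappa(1+\sqrt2r)<1$. So $r>1-2\epsilon$ and $F(\epsilon)<4\epsilon(1-\epsilon)$. Also $2\epsilon=(1-r)(1+\sqrt2\kappa r)$, which gives
$$\frac{F(\epsilon)}\epsilon=\frac{2(1+r)}{1+\sqrt2\kappa r}\le\frac4{3-\sqrt2}=\frac{12+4\sqrt2}7.$$

For the example, put $p=\sqrt2r^2/(1+\kappa r)$, so that $1-p=(1-r)(1+\sqrt2r)/(1+\kappa r)$. Using $1+t_1=\sqrt2(1+\kappa r)$ and $1-t_1=\sqrt2\kappa(1-r)$, we get
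$$p(1+t_1)=2r^2,\qquad pt_1(1-t_1)=2(1-p)t_2^2,\qquad pt_1+(1-p)t_2=1-2\epsilon.\tag{4}$$
For each label, take an atom of probability $r^2/2$ and a circle carrying probability $(1-r^2)/2$ uniformly. Cut each circle, at a uniformly random rotation, into three arcs of probabilities
$$p(1-t_1)/4,\qquad(1-p)(1+t_2)/4,\qquad(1-p)(1-t_2)/4.$$
Each atom forms a leaf with the first arc of the opposite label. Each second arc forms a leaf with the third arc of the opposite label.

Leaves of the first kind have total probability $p$ and $|\theta_Q|=t_1$. The others have $|\theta_Q|=t_2$. By (4), the average tree error is $\epsilon$. At every point of a circle, $yf_Q(x)$ is a multiple of $2(1-p)t_2^2-pt_1(1-t_1)=0$. At the atoms it equals $t_1>0$. Thus $Q(w_d\le\frac12)=1-r^2$. An arbitrarily small decrease of $t_2$ turns these ties into strict errors. ∎

*Proof of Lemma 5.3.* Write $\varsigma_i=\operatorname{sign}(a_i'-a_i)$. The constant $1$ in the prices contributes $\|a-a'\|_1$ to the right-hand side. A leaf $l$ contributes
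$$2^{-j(l)}\sum_{x_i\in l}\varsigma_i\big(a_i'\psi(u_l')-a_i\psi(u_l)\big).$$
This is symmetric in $a$ and $a'$, so assume $u=u_l\le u_l'=U$. The contribution is then at least
$$\psi(U)\Delta_l-u\,|\psi(U)-\psi(u)|.$$
If $u>0$, the ratio $\psi(u)/\psi(U)$ lies between $(U/u)^{-2/3}$ and $(U/u)^{2/3}$. Therefore
$$u\,|\psi(U)-\psi(u)|\le u\,\psi(U)\big((U/u)^{2/3}-1\big)\le\tfrac23\psi(U)(U-u)\le\tfrac23\psi(U)\Delta_l.$$
The resulting inequality is trivial when $u=0$. Summing over the leaves proves the lemma. ∎

*Proof of Lemma 5.4.* Drop the index $l$ and assume $u\le u'=U$. If $U\le1$, the two votes have the same law. So let $U>1$, in which case $1/U\le\psi(U)$.

Since $\sum a_i(y_i-\theta)=0$, where sums run over the leaf,
$$|\theta'-\theta|=\frac{\big|\sum(a_i'-a_i)(y_i-\theta)\big|}{\sum a_i'}\le\frac{2\Delta}U.$$
The functions $R(u)$ and $R(u)-R(u/2)$ take values in $[0,1]$, are $1$-Lipschitz, and are constant on $[4,\infty)$. Between $u$ and $U$, each therefore changes by at most $\min(U,4)-\min(u,4)\le4\Delta/U$. It follows that
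$$|g-g'|\le6\Lambda\Delta/U.\tag{5}$$
We have $p=p'$ unless $j(l)<J$ and $U>4$. In that case, with $\bar u=\max(u,4)$,
$$0\le\ln\frac p{p'}=2\ln\frac U{\bar u}\le6\big(U^{1/3}-\bar u^{1/3}\big)\le6\,\frac{U-\bar u}{U^{2/3}}\le6\psi(U)\Delta.$$
The maps $g\mapsto\ln(1\pm g/2)$ and $p\mapsto\ln(1-p/2)$ are $1$-Lipschitz on $[-1,1]$ and $[0,1]$ respectively. Also $|p-p'|\le|\ln(p/p')|$. Together with (5), this proves the first claim.

The three probabilities are $p/4\pm g/8$ and $1-p/2$, so
$$\mathrm{TV}\le\tfrac12|p-p'|+\tfrac18|g-g'|.$$
In layer $J$, (5) now gives $u\,\mathrm{TV}\le\Lambda\Delta$. In the other layers, $up\le4$ and $p-p'\le p(1-u^2/U^2)\le2p\Delta/U$. Moreover $g=g'=0$ if $u\ge4$. Hence $u\,\mathrm{TV}\le(4+3\Lambda)\Delta/U\le7\Lambda\psi(U)\Delta$. ∎

*Proof of Lemma 5.5.* Suppose every ratio $a_i'/a_i$ lies in $[e^{-t},e^t]$. So does $u_l'/u_l$ for every nonempty leaf. The corresponding ratios of $\psi(u_l)$, of $c_i$ and of $\Phi_i$ then lie in $[e^{-2t/3},e^{2t/3}]$. Thus $\Phi$ is a $\frac23$-contraction of $(0,\infty)^n$ in the complete metric $\|\ln a-\ln a'\|_\infty$, and it has a unique fixed point. The stated properties follow from $a_i^*=b\min\{1,8/c_i(a^*)\}$.

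Since $c_i\le J+2$, the distance from $\mathbf b$ to $a^*$ is at most $\ln(J+2)\le J+1$. All iterates are at most $b$ in each coordinate. After $t$ steps, therefore, $\|a-a^*\|_1\le nb(2/3)^t(J+1)$. The claim follows from $(2/3)^3<1/e$. ∎

### 7.2 Empirical error

Fix $\mathcal D$. For a single random tree $T$, let $S_i$ be $b$ times the number of training points in $T(x_i)$, and put $\nu_i=\mathbb E[1/S_i]$. Each nonempty leaf contributes $1/b$ to $\sum_i1/S_i$, so
$$\sum_i\nu_i\le L/b.\tag{6}$$
We first show that little mass is lost.

**Lemma 7.1.** *The masses $a$ used by Algorithm 1 satisfy $\mathbb E\,\Gamma(a,\mathbf b)\le3L$.*

*Proof.* The variable $c_i(\mathbf b)-1$ is a sum of independent terms, one for each tree. Put $v_j=2^{-j}S_i$. Summing geometric series on both sides of $v_j=1$ gives
$$\mathbb Ec_i(\mathbf b)=1+\mathbb E\sum_j\psi(v_j)\le1+\frac2{1-2^{-2/3}}<7,$$
$$\operatorname{Var}c_i(\mathbf b)\le\mathbb E\Big[\frac1{S_i}\sum_jv_j\psi(v_j)^2\Big]\le\Big(\frac1{1-2^{-7/3}}+\frac1{1-2^{-1/3}}\Big)\nu_i\le7\nu_i.$$
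Since $(z-1)_+\le z^2/4$, we obtain $\mathbb E(c_i(\mathbf b)-8)_+\le2\nu_i$. Lemmas 5.3 and 5.5 give
$$\Gamma(a^*,\mathbf b)\le\sum_{i:\,a_i^*<b}\big(b\,c_i(\mathbf b)-8b\big).$$
By (6), the expectation of this is at most $2L$.

For any $a\le\mathbf b$ we have $\Gamma(a,\mathbf b)=\frac13\sum_i(b-a_i)(c_i(\mathbf b)+2)$. Replacing $a^*$ by the computed masses thus adds at most $\frac{J+4}3\cdot\frac b{2J+2}\le b\le L$. ∎

**Lemma 7.2.** *On an enlarged probability space, $\hat f(x_i)-f_{\mathcal D}(x_i)=W_i+H_i+G_i$, where*
$$\mathbb EW_i^2\le16/k,\qquad \mathbb P(|W_i|\ge\delta)\le2e^{-k\delta^2/64},$$
$$\sum_i\mathbb EH_i^2\le130L/b,\qquad \sum_i\mathbb E\min(1,|G_i|)\le504\Lambda L/b.$$

*Proof.* Let $V^0_l$ and $\hat f^0$ be the votes and the score obtained from the same trees with masses $\mathbf b$. Given the trees, couple $V_l$ and $V_l^0$ so that they differ with probability $\mathrm{TV}_l$, independently over the leaves.

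Put $G_i=\hat f(x_i)-\hat f^0(x_i)$. Then
$$b\min(1,|G_i|)\le(b-a_i)+a_i|G_i|.$$
Since $a\le\mathbf b$, Lemma 5.4 gives, conditionally on the trees,
$$\mathbb E\sum_ia_i|G_i|\le8\sum_lu_l\mathrm{TV}_l\le56\Lambda\sum_l\psi(U_l)\Delta_l+8\Lambda\|a-\mathbf b\|_1.$$
Hence $b\sum_i\mathbb E\min(1,|G_i|)\le168\Lambda\,\mathbb E\Gamma(a,\mathbf b)\le504\Lambda L$.

The score $\hat f^0(x_i)$ is a sum of independent terms, one for each tree. Let $W_i$ be the centred contribution of layer $J$. It is a centred average of $2^J\ge k/2$ independent variables in $[-4,4]$. By (1), each has second moment $8$. Both bounds on $W_i$ follow.

Let $H_i$ be the remainder. We have the telescoping identity
$$\sum_{j<J}\big(R(v_j)-R(v_j/2)\big)+R(v_J)=R(S_i).$$
With (1), it gives $\mathbb E\hat f^0(x_i)=\mathbb E_T[R(S_i)\,\phi(\theta_{\mathcal D}(T(x_i)))]$. As $R=1$ on $[2,\infty)$, we get $(\mathbb EH_i)^2\le\mathbb P(S_i<2)\le2\nu_i$. Again by (1),
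$$\operatorname{Var}H_i\le8\sum_{j<J}2^{-j}\,\mathbb E\min\{1,16/v_j^2\}=8\,\mathbb E\Big[\frac1{S_i}\sum_{j<J}\min\{v_j,16/v_j\}\Big]\le128\nu_i.$$
Now apply (6). ∎

*Proof of Theorem 5.7, empirical case.* Choose $i$ uniformly from $\{1,\dots,n\}$. By Lemma 7.2,
$$\mathbb E\big[H_i^2+\min(1,|G_i|)\big]\le C\Lambda^2L/(\eta n).$$
Since $|[\hat f(x_i)]-f_{\mathcal D}(x_i)|\le|W_i|+|H_i|+2\min(1,|G_i|)$, we obtain (2).

A deviation of at least $2\delta$ forces $|W_i|\ge\delta$, or $|H_i|\ge\delta/2$, or $|G_i|\ge\delta/2$. Markov's inequality then gives (3), with leading constant $2$ in place of $6$. Finally, a point with $yf_Q(x)\ge2\delta$ can be misclassified only if such a deviation occurs. ∎

### 7.3 Generalization error

*Proof of Theorem 5.7, generalization case.* Let $\mathcal D'$ be $\mathcal D$ together with one more independent draw $(x_{n+1},y_{n+1})$. Put $Z_i=f_{\mathcal D'}(x_i)-f_P(x_i)$, and let $n_l$ count the points of $\mathcal D'$ in $l$. Given $T$ and $n_l>0$, the variable $\theta_{\mathcal D'}(l)$ has mean $\theta_P(l)$ and variance at most $1/n_l$. By Jensen's inequality,
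$$\mathbb E\sum_iZ_i^2\le\Lambda^2\,\mathbb E\sum_{l\in T}n_l\big(\theta_{\mathcal D'}(l)-\theta_P(l)\big)^2\le\Lambda^2L.$$
Let $\hat f'$ be the output on $\mathcal D'$. Lemma 7.2 gives
$$\hat f'(x_i)-f_P(x_i)=W_i+H_i+G_i+Z_i.$$
Repeat the preceding proof, with threshold $\delta/3$ for the last three terms. This bounds the expectations of the two losses
$$\big([\hat f'(x_i)]-f_P(x_i)\big)^2\qquad\text{and}\qquad\mathbf 1\{|\hat f'(x_i)-f_P(x_i)|\ge2\delta\}$$
at a uniformly chosen $i$. By exchangeability, the same bounds hold for $i=n+1$.

Both losses are nonnegative. Conditionally on $\mathcal D'$, Theorem 5.6 shows that replacing $\hat f'$ by $\hat f$ multiplies their expectations by at most $e^\eta<3$. Since $x_{n+1}$ is independent of $\hat f$, this proves (2) and (3). ∎

*Proof of Proposition 5.2.* Let $f^*(x)$ be the average of $\theta_Q(T(x))$ over the $k$ trees. For each point, Hoeffding's inequality gives $\mathbb P(yf^*(x)\le yf_Q(x)-\delta)\le e^{-k\delta^2/2}$. In the empirical case $\tilde f=f^*$, and the claim follows.

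In the generalization case, a leaf with $n_l$ training points has conditional mean squared error at most $4/(n_l+1)$. Also $\mathbb E[1/(n_l+1)]\le1/(nP(l))$. By Jensen's inequality, $\mathbb E\,\mathbb E_P(\tilde f-f^*)^2\le4L/n$. Markov's inequality finishes the proof. ∎

### 7.4 The three schemes and high-probability bounds

*Proof of Corollary 5.8.* Part 1 combines Theorems 5.1 and 5.7.

In part 2, the first bound follows from $yf_Q(x)\ge2\sigma_\tau(d)-1$. For the second, note that $1-t\phi(t)\le(1-t)/(1-\tau)$ on $[0,1]$. Averaging over leaves, with $t=|\theta_Q(l)|$, gives $\mathbb E_Q[1-yf_Q(x)]\le2\epsilon/(1-\tau)$. Now apply Markov's inequality.

In part 3, the error is
$$\tfrac12\mathbb E_Q\big(1-y[\hat f(x)]\big)\le\tfrac12\mathbb E_Q\big(1-yf_Q(x)\big)+\tfrac12\operatorname{mse}_Q(\hat f)^{1/2}.$$
As in [1, Theorem 5.2], $\mathbb E_Q[yf_Q(x)]=\mathbb E_T\mathbb E_Q\,\theta_Q(T(x))^2\ge(1-2\epsilon)^2$. Now use (2). ∎

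*Proof of Corollary 5.9.* In the empirical case, run Algorithm 1 independently $M$ times with parameter $\eta/M$. In the generalization case, assign each point independently to one of $M$ equally likely groups, and run it on each group with parameter $\eta$. The first procedure is private by composition. The second is private because an added point affects only one group.

We may assume $n\ge128M$, since otherwise the bound is trivial. Call a run *small* if it uses fewer than $n/(2M)$ points. By the Chernoff bound and a union bound over sets of groups, the probability of at least $M/8$ small runs is at most $2^Me^{-n/64}\le e^{-M}$.

Given the assignment, the runs are independent. For a run that is not small, the set $\{|\hat f-f_Q|\ge2\delta\}$ has expected measure at most $\mathcal E'$, which is (3) with $n/(2M)$ in place of $n$. Call such a run *bad* if this measure exceeds $(2e)^8\mathcal E'$. By Markov's inequality, the probability of at least $M/8$ bad runs is at most $2^M(2e)^{-M}=e^{-M}$.

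Outside these two events, the median deviates by $2\delta$ at a point only if at least $M/4$ runs that are neither small nor bad do so. The set of such points has measure at most $4(2e)^8\mathcal E'$. ∎

## 8 Lower bounds

We write attribute values as $\pm1$ and multiply vectors coordinatewise. In the uniform model, the $h$ attributes tested on the path of a fixed point are independent and uniform. Throughout this section $N=2^{h-2}$.

### 8.1 Arbitrary private learners

*Proof of Theorem 5.10.* Put $\gamma=44\delta<1$ and $\rho=\min\{\frac12,N/(8\eta n\gamma^2)\}$. Call the first $m/h$ attributes the *payload* and the others the *address*. For $i=0,\dots,N$, draw an independent uniform payload $z_i$ and address $o_i$.

These vectors define a distribution $P$, sampled as follows.

1. Choose a cluster $i$ with probability $\rho_i$, where $\rho_0=1-\rho$ and $\rho_i=\rho/N$ for $i\ge1$.
2. Choose a uniform label $y$ and a uniform type $\lambda\in\{1,\gamma\}$.
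3. Draw a vector $\xi$ of $m/h$ independent signs of mean $\lambda$, and set $x=(yz_i\xi,\,o_i)$.

Averaging over the random choice of $P$, we show that $\mathbb E[1-\mu_P(\delta)]\le\rho/16$ and $\mathbb E\operatorname{err}_P(f)\ge\rho/8$. Some $P$ then has expected excess error at least $\rho/16$, which proves the theorem.

*Step 1: the expected margin is at least $4\delta$.* Fix $i$, $y$ and $\lambda$. Condition on the addresses and on the $h$ tested attributes. Let $A$ be the set of tested payload attributes. Let $I$ be the set of clusters other than $i$ whose addresses agree with $o_i$ on the tested address attributes. For $v\in\{\pm1\}^A$, put
$$q_\lambda(v)=\prod_{j\in A}\frac{1+\lambda v_j}2,\qquad q=\frac{q_1+q_\gamma}2.$$
Restrict all payloads to $A$. The leaf $l$ of $x$ then satisfies
$$y\theta_P(l)=\frac{\rho_i(q(\xi)-q(-\xi))+B_+-B_-}{\rho_i(q(\xi)+q(-\xi))+B_++B_-},\qquad B_\pm=\sum_{i'\in I}\rho_{i'}\,q(\pm z_{i'}z_i\xi).$$
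The vectors $z_{i'}z_i\xi$ are independent, uniform and independent of $\xi$. So the pair $(B_+,B_-)$ is exchangeable and independent of $\xi$.

Let $\Theta(\xi)=\mathbb E[\phi(y\theta_P(l))\mid\xi]$. Exchanging $B_+$ and $B_-$ shows that $\Theta$ is odd. If $\sum_{j\in A}\xi_j>0$, then $q_\lambda(\xi)\ge q_\lambda(-\xi)$ for both types. In that case the same exchange gives $\Theta(\xi)\ge0$, because $\phi(s+t)+\phi(s-t)\ge0$ for $s\ge0$. Hence
$$\mathbb E\Theta(\xi)=\sum_{v:\ \sum_jv_j>0}\big(q_\lambda(v)-q_\lambda(-v)\big)\Theta(v)\ge0.$$
If $|A|=1$ and $I=\emptyset$, then $\mathbb E\Theta(\xi)=\lambda\,\phi(\frac{1+\gamma}2)\ge\gamma/2$.

Exactly one of the $h$ tests falls in the payload with probability $(1-1/h)^{h-1}\ge1/e$. Given this, the other $h-1$ tests are distinct with probability at least $1-h^2/m\ge1-\delta^2$. Given both, $I=\emptyset$ with probability at least $1-N2^{-(h-1)}=\frac12$. Removing the conditioning, we get
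$$\mathbb E[yf_P(x)]\ge\frac{(1-\delta^2)\gamma}{4e}\ge\frac\gamma{11}=4\delta.$$

*Step 2: the margin concentrates.* For fixed $i$, $y$ and $\lambda$, the quantity $yf_P(x)$ is a function of $m$ independent columns. A payload column is $(z_{0j},\dots,z_{Nj},\xi_j)$, and an address column is $(o_{0j},\dots,o_{Nj})$.

This function is an average, over all $h$-tuples of attributes, of terms in $[-1,1]$. Each term depends only on the columns in its tuple. Changing one column therefore changes the average by at most $2h/m$. By the bounded differences inequality,
$$\mathbb E[1-\mu_P(\delta)]\le e^{-2m\delta^2/h^2}\le\rho/16,$$
where we used $16/\rho\le128(1+\eta n)$.

*Step 3: the learner knows little about each $z_i$.* Fix $i\ge1$. Let $\mathcal R$ consist of all addresses, all $z_{i'}$ with $i'\ne i$, the cluster indices of the training points, and the training points outside cluster $i$. Then $\mathcal R$ is independent of $z_i$.

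Suppose cluster $i$ contains $n_i$ training points. Given $z_i$ and $\mathcal R$, the law of $f$ is at most $e^{\eta n_i}$ times the law of the output with those points deleted. The latter law depends only on $\mathcal R$. With $O=(f,\mathcal R)$, the mutual information therefore satisfies
$$\mathrm I(z_i;O)\le\eta\,\mathbb En_i=\eta n\rho/N\le1/(8\gamma^2).$$

Let $v=z_i\xi$ come from a fresh point of type $\gamma$. A sign of mean $t$ has relative entropy $\sum_{s\ge1}t^{2s}/(2s(2s-1))$ from the uniform law. Multiplying $t$ by $\gamma$ multiplies this by at most $\gamma^2$. The chain rule and data processing now give
$$\mathrm I(v;O)=\sum_j\mathrm I(v_j;O,v_{<j})\le\sum_j\mathrm I(v_j;O,z_{i,<j})\le\gamma^2\sum_j\mathrm I(z_{ij};O,z_{i,<j})=\gamma^2\,\mathrm I(z_i;O)\le\tfrac18.$$
By Pinsker's inequality, the law of $(v,O)$ is within total variation $\frac14$ of the product of its marginals. Under that product, $(yv,O)$ is independent of $y$, so the error probability is at least $\frac12$. The true error probability on these points is thus at least $\frac14$.

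Points of type $\gamma$ in clusters $1,\dots,N$ have total probability $\rho/2$. Hence $\mathbb E\operatorname{err}_P(f)\ge\rho/8$. ∎

### 8.2 Equal-split forests

*Proof of Theorem 5.11.* Write $v(x)$ for the value that one tree of the forest assigns to $x$. We use two distributions.

First, let $P$ be uniform on $(x,1)$ and $(x',-1)$, where $x$ and $x'$ differ in $m/h$ attributes. The two points share a leaf with probability $q=(1-1/h)^h\in[\frac14,\frac1e]$. So $D:=f_P(x)-f_P(x')=2(1-q)\ge1$.

Condition on the data, and let $z$ be the mean of $v(x)-v(x')$. This difference vanishes with probability at least $\frac14$, so by Cauchy–Schwarz its variance is at least $z^2/3$. The trees and their values are conditionally independent. Hence the conditional mean squared error is at least
$$\frac14\Big((z-D)^2+\frac{z^2}{3k}\Big)\ge\frac{D^2}{4(3k+1)}\ge\frac1{16k}.$$

Second, take points $x_0,\dots,x_N$ that differ pairwise in exactly half of the attributes. Rows of a Hadamard matrix of order $2^h$, with repeated columns, will do. Give them independent uniform labels $y_i$. Give $x_0$ probability $1-\rho$ and each other point probability $\rho/N$, where now $\rho=\min\{\frac12,kN/(8\eta n)\}$.

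The leaf of $x_i$ contains none of the other points with probability at least $1-N2^{-h}=\frac34$. So $y_if_P(x_i)\ge\frac12$. Deleting the $n_i$ training copies of $x_i$ makes $v(x_i)$ independent of $y_i$, and changes its law by at most $n_i\eta/k$ in total variation. Thus, for $i\ge1$,
$$\mathbb E[y_if(x_i)]\le\frac{2\eta n\rho}{kN}\le\frac14.$$
Some choice of labels therefore gives $\mathbb E\operatorname{mse}_P(f)\ge\rho/16$.

Finally, $\max\{1/k,\rho\}\ge\min\{\frac12,\sqrt{N/(8\eta n)}\}$, which proves the theorem. ∎
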